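# Learning Horn Sentences With Few Derivation Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial-time algorithm that corrects an arbitrary propositional Horn sentence using Angluin's equivalence queries and derivation queries. Like her algorithm, it needs at most one counterexample per error. With $n$ variables, $d$ absent clauses and $e$ incorrect clauses, it lowers the number of derivation queries from $O(dn^2+en)$ to $O(dn+e\log n)$. If the initial and target sentences are positive, with $m$ clauses in all and at most a fixed number $k\ge2$ of antecedents per clause, the number is $O(\min\{dn,\,md^{1-2/k}\}+(d+e)\log n)$.

We also prove lower bounds for learners whose hypotheses are polynomial-size Horn sentences over the given variables. For such learners and fixed $k\ge 2$ and $\varepsilon>0$, learning $m$ clauses from scratch takes $\Theta(\min\{mn,\,m^{2-2/k}\}+m\log n)$ queries when the clauses are positive and $n^\varepsilon\le m\le n^k$. It takes $\Theta(mn)$ queries when negative clauses are allowed and $n^{1+\varepsilon}\le m\le n^k$.

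## 1 Introduction

Let $V$ be a known set of $n\ge2$ variables. A *Horn clause* is written $A\to y$, with *antecedents* $A\subseteq V$ and *consequent* $y\in(V-A)\cup\{\perp\}$. It is *negative* if $y=\perp$ and *positive* otherwise. A *Horn sentence* is a set of Horn clauses, and is positive if all of them are. The clause $B\to x$ *subsumes* $A\to y$ if $B\subseteq A$ and $x\in\{y,\perp\}$. We identify an assignment with its set of true variables, so $X$ *violates* $A\to y$ when $A\subseteq X$ and $y\notin X$. Logarithms are to base 2.

The learner starts from a Horn sentence $\phi_0$, possibly empty, and must find one equivalent to an unknown Horn sentence $\phi_*$. It has the two queries of Angluin [2].

1. An *equivalence query* presents a Horn sentence $\phi$ over $V$. The teacher confirms that $\phi$ is equivalent to $\phi_*$, or returns a *counterexample*: a Horn clause implied by exactly one of the two.

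2. A *derivation query* presents a Horn clause. The teacher says "subsumed" if a clause of $\phi_*$ subsumes it. Otherwise the teacher says "implied, but not subsumed" or "not implied", according to whether $\phi_*$ implies it.

Below, "subsumed" by itself always refers to $\phi_*$. A clause is *correct* if $\phi_*$ implies it. We use these parameters:

- $d=|\phi_*-\phi_0|$ and $m=|\phi_0\cup\phi_*|$;
- $e$, the number of incorrect clauses of $\phi_0$;
- $D(\phi_0)\le d+e$, which we define as $e$ plus the number of clauses of $\phi_*$ not implied by the correct clauses of $\phi_0$;
- $k\ge2$, a bound on the number of antecedents of any clause of $\phi_0\cup\phi_*$;
- $U$, the set of variables occurring in $\phi_0\cup\phi_*$;
- $t_y$, the number of clauses of $\phi_0\cup\phi_*$ with consequent $y$ or $\perp$.

The algorithm *NIHL* of [2] runs in polynomial time and makes at most $D(\phi_0)+1$ equivalence queries. Its search for one missing clause takes up to $n$ rounds of up to $n$ derivation queries, which gives the bound $O(dn^2+en)$ overall. We keep the first two guarantees and improve the third.

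**Theorem 1** *Given only $V$ and an arbitrary Horn sentence $\phi_0$, the deterministic algorithm SIHL finds a Horn sentence equivalent to an arbitrary Horn sentence $\phi_*$. Its running time is polynomial in $n$ and the sizes of $\phi_0$ and $\phi_*$. It makes at most $D(\phi_0)+1$ equivalence queries and*

$$O\Big(\sum_{y\in U}\min\big\{d,\ (16\sqrt{t_y+1}\,)^k\big\}+d\min\{n,k\log n\}+e\log n\Big)\tag{1}$$

*derivation queries. Neither the polynomial nor the constant in (1) depends on $k$. In particular, the number of derivation queries is*

*(a) $O(dn+e\log n)$ in every case;*

*(b) $O(d\min\{n,m\}+(d+e)\log n)$ for fixed $k$;*

*(c) $O(\min\{dn,\,md^{1-2/k}\}+(d+e)\log n)$ for fixed $k$, if $\phi_0$ and $\phi_*$ are positive.*

The next theorem matches (b) and (c) to within a logarithmic factor, and often to within a constant, even for learners with unlimited computation and no separate limit on equivalence queries.

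**Theorem 2** *Fix $k\ge2$, $b\ge1$ and $\varepsilon>0$. Let $n$ be sufficiently large, $1\le d\le m\le L\le n^b$, and $d\le n^k$. Consider the pairs $\phi_0\subseteq\phi_*$ with at most $k$ antecedents per clause, $|\phi_*|\le m$ and $|\phi_*-\phi_0|\le d$. Put*

$$H=\begin{cases}\min\{n,m\}&\text{if negative clauses are allowed,}\\ \min\{n,\,m/d^{2/k}\}&\text{if only positive sentences are considered.}\end{cases}$$

*Suppose a learner, possibly randomized, always succeeds on these pairs, and that its hypotheses, including its output, are Horn sentences over $V$ with at most $L$ clauses. Then for some pair and some teacher, its expected total number of queries is*

$$\Omega\Big(\frac{dH}{\log(2L/d)}+d\log n\Big).$$

*If $m/H\ge n^\varepsilon$, the bound improves to $\Omega(dH+d\log n)$. The constants depend only on $k$, $b$ and $\varepsilon$.*

A learner that starts from scratch can be run on these pairs by ignoring $\phi_0$. Taking $d=m$ in both theorems gives the following.

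**Corollary 3** *Fix $k\ge2$ and $\varepsilon>0$. Among polynomial-time learners, the optimal total number of queries for learning from scratch a Horn sentence with at most $m$ clauses, each with at most $k$ antecedents, is*

- *$\Theta(\min\{mn,\,m^{2-2/k}\}+m\log n)$ for positive sentences, when $n^\varepsilon\le m\le n^k$;*
- *$\Theta(mn)$ for arbitrary sentences, when $n^{1+\varepsilon}\le m\le n^k$.*

For example, $n$ positive clauses with three antecedents each cost $\Theta(n^{4/3})$ queries, where the bound for *NIHL* is $O(n^3)$.

Work after [2] mostly studied other queries. Angluin, Frazier and Pitt [3] learn Horn sentences with $O(mn)$ equivalence queries and $O(m^2n)$ membership queries on assignments. Frazier and Pitt [4] learn them in polynomial time from implication answers and clause counterexamples. Neither result gives the bound $D(\phi_0)+1$. Goldsmith, Sloan, Szörényi and Turán [5] revise restricted classes of Horn sentences with membership and equivalence queries.

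Several of our tools come from earlier work. The outer loop is that of [1, 2]. Closing a counterexample under the hypothesis is standard [4], bisecting a derivation follows Shapiro [6], and our budgeting is the rent-or-buy rule of [7]. Bound (a) needs only the first three of these; the substance lies in (1), (c) and Theorem 2.

Finding the clauses with one given consequent amounts to learning a hidden hypergraph. For $t$ edges of size at most a fixed $k$, Angluin and Chen [8] use $t^{k/2}\,\mathrm{polylog}\,n$ queries with randomization. Abasi, Bshouty and Mazzawi [9] use $O(t^{k/2+3/2}+t\log n)$ queries deterministically. Our procedure *Survey* borrows degree-dependent sampling from [8], and from [9] a degree threshold near $\sqrt t$ and the deletion of a vertex from each sampled edge. We analyze it in full, since Corollary 3 leaves no room for the extra factors. The guard clauses of Section 3 adapt the lower bound of [8].

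## 2 The algorithm *SIHL*

Given a counterexample, we can find a missing clause by trying each possible consequent, at one query apiece. Alternatively we can *survey* a variable $y$, learning all short clauses with consequent $y$, after which $y$ need no longer be tried. The algorithm surveys $y$ when the queries already spent on $y$ would have paid for the survey.

Let $\phi$ be the current hypothesis, and $\Gamma$ the set of clauses that have ever belonged to it. Let $\kappa$ be the largest number of antecedents in a clause of $\Gamma$, or 2 if that is larger. For $y\in V$, let $\theta_y$ be the least of $1,2,4,\ldots$ whose square is at least the number of clauses of $\Gamma$ with consequent $y$ or $\perp$. The *price* of $y$ is

$$P_y=(8\theta_y)^\kappa .$$

Only clauses of $\phi_*$ will be added to $\phi$. Thus $P_y$ is a power of two, never decreases, and is at most $P_y^*=(16\sqrt{t_y+1}\,)^k$.

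Each variable is *open* or *closed*, and has a counter. Initially all variables are open with counter 0. Whenever $P_y$ changes, $y$ immediately becomes open and its counter returns to 0.

**The procedure *SIHL*($\phi$)**

1. Submit $\phi$ as an equivalence query. If it is confirmed, output it and stop. Otherwise let $C$ be the counterexample.

2. If $\phi$ implies $C$, delete *SFind-Incorrect*($C$) from $\phi$ and return to step 1.

3. Otherwise add *SFind-Missing*($C$) to $\phi$.

4. While some open variable $y$ has counter equal to $P_y$, run *Survey*($y$). Then return to step 1.

***SFind-Incorrect.*** The input is an incorrect clause $A\to z$ implied by $\phi$. The output is an incorrect clause of $\phi$.

Chain forward from $A$ in $\phi$ until $z$ or $\perp$ appears. This produces $x_1,\ldots,x_s$ with $s\le n+1$. Writing $A_i=A\cup\{x_1,\ldots,x_i\}$, each $x_i$ is the consequent of a clause $C_i\in\phi$ with antecedents in $A_{i-1}$.

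Call an index $i<s$ *good* if $A_i\to z$ is correct, and declare $s$ good. The index 0 is not good. Bisection therefore finds, in $O(\log n)$ derivation queries, a good $i$ such that $i-1$ is not good. Some model of $\phi_*$ contains $A_{i-1}$ and omits $z$. Since $i$ is good, this model omits $x_i$, and so violates $C_i$. Return $C_i$.

***SReduce.*** The input is a subsumed clause $A\to y$. The output is a clause of $\phi_*$ that subsumes it.

Place the elements of $A$ at the leaves of a balanced binary tree, set $B=A$, and visit the root. To visit a node, ask whether $B\to y$ remains subsumed when the leaves under that node are removed from $B$. If so, remove them. If not, visit its children, if any.

The final $B$ is a minimal set for which $B\to y$ is subsumed. One more query tests whether $B\to\perp$ is subsumed. Return $B\to\perp$ if it is, and $B\to y$ otherwise. By minimality the returned clause belongs to $\phi_*$, so $|B|\le k$.

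Every node at which removal fails lies above an element of the final $B$. Hence the number of queries is $O(\min\{n,k\log n\})$.

***SFind-Missing.*** The input is a correct clause $A\to z$ not implied by $\phi$. The output is a clause of $\phi_*$ not implied by $\phi$.

Close $A$ under $\phi$ by forward chaining. Then add every variable other than $z$ that does not occur in $\phi$. The resulting set $X$ is a model of $\phi$ and violates $A\to z$, so it violates some clause of $\phi_*$. Hence $X\to y$ is subsumed for $y=z$ or for some $y\in V-X-\{z\}$. All variables of the latter kind occur in $\phi$.

Query the clauses $X\to y$ in the following order, stopping at the first that is subsumed:

- $y=z$;
- the open variables of $V-X-\{z\}$, adding 1 to the counter of each one queried;
- the closed variables of $V-X-\{z\}$.

Return *SReduce*($X\to y$). The set $X$ violates this clause, so $\phi$ does not imply it.

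***Survey.*** Write $\theta=\theta_y$. The procedure maintains a family $F$ of subsets of $V-\{y\}$, and a list of *cleared* sets. Let $R$ be the union of the members of $F$. For $v\in R$, let $\deg v$ be the number of members containing $v$, and let $w(v)$ be the least power of two that is at least $2\min\{\theta,\deg v\}$. Thus

$$2\le w(v)\le 2\theta\qquad\text{and}\qquad w(v)\le4\deg v .$$

The *weight* of $S\subseteq R$ is $w(S)=\prod_{v\in S}w(v)$. A *candidate* is a set $S\subseteq R$ with $|S|\le\kappa$ that contains no member of $F$ and lies in no cleared set.

1. Query each clause of $\phi$ that has consequent $y$ or $\perp$ and does not have $y$ as an antecedent. Let $F$ consist of the antecedent sets of those that are subsumed. No set is cleared yet.

2. If there is no candidate, close $y$ and return. Otherwise let $W$ be the least weight of a candidate, and compute the set $I$ of Lemma 4 below.

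3. Query $I\to y$. If it is not subsumed, declare $I$ cleared and go to step 2.

4. Otherwise add *SReduce*($I\to y$) to $\phi$. If $P_y$ has changed, return. If not, put the antecedent set of the new clause into $F$ and go to step 2.

Since the procedure returns as soon as $P_y$ changes, $F$ always has at most $\theta^2$ members, each of size at most $\kappa$. Counting by size and using the bounds on $w$, we get $\sum_{v\in R}w(v)^2\le 8\theta\sum_{v\in R}\deg v\le8\kappa\theta^3$. Therefore

$$\sum_{S\subseteq R,\ |S|\le\kappa}w(S)^2\ \le\ \sum_{j=0}^{\kappa}\frac{(8\kappa\theta^3)^j}{j!}\ \le\ (8\theta^3)^\kappa\exp(\kappa)\ \le\ (22\theta^3)^\kappa .\tag{2}$$

In particular, the candidates can be listed by examining at most $P_y^3$ sets.

**Lemma 4** *In time polynomial in $n$ and $P_y$ one can find a set $I$ with $V-R-\{y\}\subseteq I\subseteq V-\{y\}$ that contains no member of $F$, and contains at least a fraction $1/(4^\kappa W)$ of the candidates of weight $W$.*

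*Proof.* Since a candidate exists, $\emptyset\notin F$. Order $R$ by nonincreasing degree. Form $J\subseteq R$ by including each $v$ independently with probability $1/w(v)$. Delete the last element of every member of $F$ contained in $J$, and add $V-R-\{y\}$. The result $I$ contains no member of $F$.

Fix a candidate $S$ of weight $W$. For each $B\in F$ whose last element is in $S$, choose $u_B\in B-S$; this is possible because $B\not\subseteq S$. Let $Z$ be the set of chosen elements, and let $E_S$ be the event that $S\subseteq J$ and $Z\cap J=\emptyset$. If $E_S$ occurs, then $S\subseteq I$.

We claim that $\sum_{u\in Z}1/w(u)\le\kappa$. At most $\kappa\theta$ elements have degree at least $\theta$. Each has weight $2\theta$, so together they contribute at most $\kappa/2$. Now suppose $\deg u_B<\theta$, and let $v\in S$ be the last element of $B$. Then $w(u_B)\ge2\deg u_B\ge2\deg v$. At most $\deg v$ members contain $v$, so the elements associated with $v$ contribute at most $1/2$. As $|S|\le\kappa$, the claim follows.

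Since $1-x\ge4^{-x}$ for $0\le x\le1/2$,

$$\Pr[E_S]=\frac1W\prod_{u\in Z}\Big(1-\frac1{w(u)}\Big)\ge\frac1{4^\kappa W}.$$

Each $E_S$ is a conjunction of conditions on independent choices, so its conditional probabilities are easy to compute. Fix the choices one at a time, never decreasing the conditional expected number of events $E_S$ that occur. This gives the required $I$. ∎

**Lemma 5** *One call of Survey($y$) clears at most $8P_y$ sets, where $P_y$ is the price at the start of the call.*

*Proof.* We first show that the least weight $W$ never decreases, and that while it stays constant no new candidate of weight $W$ appears. Clearing a set only removes candidates, so consider adding a member to $F$.

Let $R$ and $w$ refer to the moment before the addition. Let $S'$ be a candidate afterwards, and put $S=S'\cap R$. Then $S$ contains no member of $F$. Every cleared set contains $V-R-\{y\}$, so a cleared set containing $S$ would contain $S'$. Thus $S$ was a candidate before.

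Weights of elements never decrease, and elements new to $R$ have weight at least 2. So the new weight of $S'$ is at least $w(S)\ge W$. It can equal $W$ only if $S'=S$ and $w(S)=W$. This proves both assertions.

Every weight has the form $W=(2\theta)^\kappa/2^i$ for an integer $i\ge0$. Fix $i$, and put $x=4^\kappa W=P_y/2^i$. By (2), when the least weight first equals $W$, the number of candidates of that weight is at most

$$\frac{(22\theta^3)^\kappa}{W^2}=x\,\frac{(5.5\,\theta^3)^\kappa}{W^3}\le x\,8^i .$$

By Lemma 4, each set cleared while the least weight is $W$ removes at least a fraction $1/x$ of these candidates, and hence at least one. After $3ix$ such sets, at most $x8^i\exp(-3i)\le x$ remain. After $x$ more, none remain. The total over all weights is at most

$$\sum_{i\ge0}(3i+1)2^{-i}P_y=8P_y.\qquad∎$$

**Lemma 6** *If SFind-Missing queries a closed variable in the third part of its list, then adding the clause it returns increases $\kappa$.*

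*Proof.* In this case the subsumed clause it finds is $X\to y$ for a closed $y$. Let $B\subseteq X$ be the antecedent set of the returned clause, and suppose $|B|\le\kappa$.

The value of $\kappa$ has not changed since $y$ was last closed, for otherwise $y$ would have been reopened. Consider $F$ and $R$ at the end of that survey. The set $B\cap R$ was not a candidate. If it lay in a cleared set $I$, then $B\subseteq I$ and $I\to y$ would be subsumed, which is false. So $B$ contains a member of $F$.

That member is the antecedent set of a correct clause of $\phi$ with consequent $y$ or $\perp$. Correct clauses are never deleted. Thus $X$ violates the current $\phi$, a contradiction. ∎

**Proof of Theorem 1.** Each counterexample causes either the deletion of an incorrect clause of $\phi_0$, or the addition of a clause of $\phi_*$ not implied by $\phi$. In the second case the added clause is not implied by the correct clauses of $\phi_0$, since these remain in $\phi$. No clause is deleted or added twice. Hence there are at most $D(\phi_0)$ counterexamples, and the algorithm stops only with a confirmed hypothesis.

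A clause added by *Survey* is also new to $\phi$. Otherwise its antecedent set would be in $F$, whereas that set lies in $I$. So there are at most $d$ calls of *SReduce* in all, and at most $d$ calls of *SFind-Missing*. The following queries therefore fit within the last two terms of (1):

- those inside *SReduce* and *SFind-Incorrect*;
- the first query of each call of *SFind-Missing*;
- the queries in step 3 of *Survey* that are answered "subsumed".

Let $\rho_y$ be the total number of times the counter of $y$ is incremented. Then $\rho_y\le d$, and $\rho_y=0$ for $y\notin U$. While $P_y$ keeps one value, the counter is incremented at most $P_y$ times. During that period *Survey*($y$) is called at most once, and only after $P_y$ increments. The successive prices are distinct powers of two, so

$$\rho_y\le\min\{d,\,2P_y^*\}.$$

A survey makes at most $\theta_y^2\le P_y$ queries in its first step and clears at most $8P_y$ sets. All surveys of $y$ together thus spend at most $9\rho_y$ queries in these ways.

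By Lemma 6, at most $\min\{d,k\}\le\min\{d,P_y^*\}$ calls of *SFind-Missing* reach the closed variables. Each such call queries each $y\in U$ at most once. Summing over $y$ proves (1).

Whenever *Survey*($y$) is called, $P_y\le\rho_y\le d$. Hence it examines at most $d^3$ sets when listing candidates, and the running time is polynomial uniformly in $k$.

Bounds (a) and (b) follow from $|U|\le\min\{n,(k+1)m\}$. For positive sentences we have $\sum_y t_y\le m$. Also $\min\{d,x^{k/2}\}\le d^{1-2/k}x$ for $d,x\ge1$. Taking $x=256(t_y+1)$ bounds the sum in (1) by $256(k+2)\,md^{1-2/k}$, and (c) follows. ∎

## 3 Why *SIHL* cannot be much improved

A lower bound must prevent a derivation query from testing many missing clauses at once. It must also prevent an equivalence query from forcing the teacher to reveal a consequent. We use guard clauses for the first purpose and chains for the second.

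Throughout this section the learner is as in Theorem 2. We treat its output as one last equivalence query, free of charge.

**The targets.** Let $r,c\ge1$, $f\ge2$ and $h\ge4$ be integers. Take the following distinct variables:

- groups $G_1,\ldots,G_k$ of $r$ variables each;
- groups $Y_1,\ldots,Y_c$ of $f$ variables each;
- *chain variables* $u_{j,l}$, for $1\le j\le h$ and $0\le l<c$;
- a variable $z$, also written $u_{j,c}$ for every $j$.

Any other variables of $V$ are unused. A *body* is a set consisting of one variable from each $G_i$. A *context* is a set consisting of one variable from each $Y_l$.

The sentence $\phi_0$ contains the *chain clauses*

$$\{u_{j,l-1},v\}\to u_{j,l}\qquad(1\le j\le h,\ \ 1\le l\le c,\ \ v\in Y_l).$$

It also contains *guards* for every two distinct variables $a,a'$ in the same $G_i$. If negative clauses are allowed, the guard is $\{a,a'\}\to\perp$. In the positive case, the guards are the $h$ clauses $\{a,a'\}\to u_{j,0}$.

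For a map $\sigma$ from bodies to $\{1,\ldots,h\}$, the target $\phi_\sigma$ consists of $\phi_0$ and the $r^k$ *hidden clauses* $B\to u_{\sigma(B),0}$.

**Lemma 7** *If $r^kf^c\ge2L$, there is a teacher against which the learner makes at least $\lfloor h/4\rfloor r^k/4$ queries in expectation, for uniformly random $\sigma$.*

*Proof.* A *test on $B$* is a question of the form "is $\sigma(B)=j$?". We simulate the teacher by tests, with at most one negative test per query.

Consider a derivation query $A\to y$. There are three cases.

- *$A$ contains two variables from one $G_i$.* With negative guards, the reply is "subsumed". With positive guards, every $u_{j,0}$ follows from $A$ by a guard, so the hidden clauses affect neither implication nor subsumption. No test is needed.

- *$A$ contains no such pair and no body.* The hidden clauses neither fire nor subsume the query, so again no test is needed.

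- *$A$ contains no such pair and contains a body $B$.* Then $B$ is unique. If $y$ is a chain variable $u_{j,l}$, the test $\sigma(B)=j$ determines the reply. If $y=z$, the clause is implied exactly when $\phi_0$ implies it or $A$ meets every $Y_l$. This condition does not involve $\sigma$, and neither does subsumption. For any other $y$ the reply is "not implied".

Now consider an equivalence query $\psi$. If there is a clause on whose implication $\psi$ disagrees with every target, the teacher returns the first such clause, and no test is needed. Suppose there is none.

Say that $\psi$ *guesses $j$ for $B$* if it implies $B\cup T\to u_{j,l}$ for some context $T$ and some $l<c$. The target implies such a clause exactly when $\sigma(B)=j$. The teacher tests the guesses in a fixed order. At the first wrong guess it returns the corresponding clause. If all guesses are right, we call the query *successful* and end the simulation; the teacher may continue in any legal way. The learner's output is always successful.

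We claim that a successful query makes guesses for at least half of the bodies. Suppose it makes none for $B$, and let $T$ be any context. Every target implies $B\cup T\to z$, so $\psi$ does too. Hence $B\cup T$ violates some clause $A\to y$ of $\psi$.

Here $y$ is not a chain variable, as there is no guess for $B$. No target implies $B\cup T\to y$ for any other $y$ except $z$, so $y=z$. Moreover, no target implies $A\to z$ for a proper subset $A$ of $B\cup T$. Thus $B\cup T\to z$ itself belongs to $\psi$.

Each body without a guess therefore accounts for $f^c$ clauses of $\psi$, and different bodies give different clauses. Since $L\le r^kf^c/2$, the claim follows. So by the end of the simulation, at least $r^k/2$ bodies have had a positive test.

Let $p=\lfloor h/4\rfloor$. Call $B$ *lucky* if one of the first $p$ tests on $B$ is positive. Fix the learner's random choices and all values of $\sigma$ other than $\sigma(B)$. The runs for two values of $\sigma(B)$ agree until one of them has a positive test on $B$. Consequently at most $p$ values make $B$ lucky, and the expected number of lucky bodies is at most $r^k/4$.

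An unlucky body that has had a positive test has had at least $p$ negative ones. The expected number of negative tests is therefore at least $p(r^k/2-r^k/4)$. Each query accounts for at most one of them, and the output accounts for none. ∎

The term $d\log n$ comes from a counting argument in the style of Maass and Turán [10].

**Lemma 8** *If $d\le n^2$, the learner needs $\Omega(d\log n)$ queries in expectation on some positive target with at most $d$ clauses of two antecedents each, with $\phi_0$ empty.*

*Proof.* Let $q=\lfloor n/3\rfloor$ and $\ell=\lfloor\log q\rfloor$. Take variables $a_1,\ldots,a_q$ and $z_1,\ldots,z_q$, and a variable $x_s$ for each $s\in\{0,1\}^\ell$. Fix $\min\{d,q^2\}$ pairs $(i,j)$. For each pair, the target has one clause $\{a_i,x_{s(i,j)}\}\to z_j$. Thus a target is specified by $N=\ell\min\{d,q^2\}=\Omega(d\log n)$ bits.

Bit $p$ of $s(i,j)$ is 1 exactly when the target implies the *probe*

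$$\{a_i\}\cup\{x_s:s_p=1\}\to z_j .$$

Order the $N$ probes. The teacher answers an equivalence query with the first probe on which the hypothesis is wrong. If there is none, call the query successful. A derivation query has only two possible replies, because for these targets every implied clause is subsumed.

Fix the learner's random choices, and let $Q=\lfloor N/10\rfloor$. Consider a target for which at most $Q$ queries precede the first successful one. Call a returned probe a *record* if it comes later in the order than all probes returned before it.

The set of records and the sequence of replies to derivation queries determine the target. To see this, replay the learner. After each record, all bits up to that record are known. If a hypothesis is wrong on a known bit, the teacher's reply is determined. Otherwise the reply is the next record. If no record is left, the query is successful and its hypothesis gives all $N$ bits.

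The number of such targets is therefore at most

$$2^Q\sum_{i\le Q}\binom Ni\le2^{0.57N}\le 2^{N-1}.$$

So a uniformly random target costs at least $N/20$ queries in expectation. ∎

**Proof of Theorem 2.** We may assume $\varepsilon\le1/2$. Take $f=2$ for the first bound and $f=\lceil n^\varepsilon\rceil$ for the second. In either case $f\le2m/H$. Put

$$r=\max\Big\{1,\Big\lfloor\frac{d^{1/k}}{4k}\Big\rfloor\Big\},$$

so that $d/(8k)^k\le r^k\le d$. Let $c$ be the least positive integer with $r^kf^c\ge2L$, and let $h=\lfloor H/(8c)\rfloor$. Then $c=O(\log(2L/d))$ for the first bound and $c=O(1)$ for the second. It suffices to prove the lower bound $\Omega(dH/c+d\log n)$.

Suppose $h\ge4$, so that $m\ge H\ge32$. We check that the targets of Lemma 7 are admissible.

- They use $kr+cf+ch+1\le n/4+O(\sqrt n\log n)+n/8\le n$ variables.
- They have $hcf\le m/4$ chain clauses.
- They have $r^k\le\min\{d,m/2\}$ hidden clauses.
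- There are $k\binom r2\le d^{2/k}/64$ guarded pairs. This gives at most $m/64$ guards in either case, since $h\le m/d^{2/k}$ in the positive case.
- Every clause has at most $k$ antecedents.

Lemma 7 now gives the lower bound $\Omega(dH/c)$.

If $d\le n^2$, Lemma 8 supplies the term $d\log n$. It also covers the case $h<4$, in which $dH/c=O(d)$.

If $d>n^2$, then $k\ge3$ and $H\ge\min\{n,d^{1-2/k}\}\ge n^{2/3}$. Since $c=O(\log n)$, we have $h\ge4$, and $dH/c$ already dominates $d\log n$. ∎

Angluin [2] observed that hints bound the search for a missing clause by the size of one derivation, whereas the search in *NIHL* has no such bound. Our targets show that this difference belongs to the queries themselves. They are acyclic, and every clause they imply has a derivation of at most $c+1$ steps. With $k=2$, $d=1$ and $m=\lceil n^{3/2}\rceil$, the number $c$ is constant for each polynomial bound $L$. Yet every polynomial-time learner with only equivalence and derivation queries needs $\Omega(n)$ of them to supply the one missing clause.
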